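\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{op}{Open Problem}
\newcommand{\pf}{{\noindent\bf Proof:\,}}

\begin{document}
\title{A short proof of a bound on the number of minimal codewords in cycle codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal codewords in the cycle code of a graph are the cycles of the graph. Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen bounded their number for a connected graph with $p\ge 2$ vertices and $q$ edges by $qm^{p-1-r}(m+1)^r$, where $q-1=(p-1)m+r$ and $0\le r<p-1$. We give a direct proof, with no induction and no auxiliary lemma: grow a cycle at random, and observe that the rejected edges can be deleted without disconnecting the graph. The same observation shows that a connected graph with $p\ge2$ vertices has at most $2^{q-p}$ cycles if $q\ge 2p+5$, or if $p\ge 6$ and $q\ge 2p+2$. Their bound gave this for $q>2p+3\log_2(3p)$.
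\end{abstract}

\maketitle

\section{Introduction}

A nonzero word of a binary linear code is \emph{minimal} if its support contains the support of no other nonzero word. How many such words can there be? We consider this question for the cycle code of a connected graph with $p\ge2$ vertices and $q$ edges. (Graphs are loopless and may have parallel edges; two parallel edges form a cycle.) This code has length $q$ and dimension $q-p+1$, and its minimal words correspond to the cycles. So there are fewer than $2^{q-p+1}$ cycles. Entringer and Slater \cite{ES} asked whether the true maximum is close to half of that.

Write
$$q-1=(p-1)m+r,\qquad F=m^{p-1-r}(m+1)^r,$$
where $m,r$ are integers and $0\le r<p-1$. The main theorem of Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite[Theorem 2]{AACST} says that a connected graph has at most $qF$ cycles. They drew two conclusions from it. The first is that a connected graph with $q>2p+3\log_2(3p)$ has at most $2^{q-p}$ cycles. The second is a formula for
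$$\mu_g(R)=\limsup_{n\to\infty}\frac1n\log_2 M_g(n,\lceil Rn\rceil),$$
where $M_g(n,k)$ is the largest number of cycles in a connected graph whose cycle code has length $n$ and dimension $k$.

In this note we prove their theorem directly. The one property of graphs that we need is that deleting an edge of a cycle preserves connectedness. We then recover both conclusions, the first with a constant in place of the logarithm. No result from the literature is used in the proofs.

\section{Known bounds and their proofs}

The proof in \cite{AACST} introduces the largest number $f(q,p)$ of end-to-end paths in a path on $p$ vertices whose edges have been multiplied so that there are $q$ in all. Lemma~1 of that paper compares an arbitrary graph with these multipaths. It asserts that there are at most $f(q,p)$ paths between two vertices $x,y$, and it is proved by induction, deleting $x$.

As it stands in the arXiv version, that argument needs a further step. The lemma fails for disconnected graphs: a path of two triple edges together with an isolated vertex has $9$ paths between the ends, whereas $f(6,4)=8$. Assuming connectedness does not by itself restore the induction, since deleting $x$ may destroy it. One must also keep track of the components that are split off.

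Arman and Tsaturian \cite[Theorem 3.1]{AT} use an induction along a path followed by a case analysis. For $q\ge3(p-1)$ they obtain the same exponential growth as $F$, with a multiple of the maximum degree in place of the factor $q$. For sparser graphs their bound, which does not assume connectedness, has the larger exponential term $3^{q/3}$. Dvo\v{r}\'ak, Morrison, Noel, Norin and Postle \cite[Theorem 6]{DMNNP} bound the number of paths in terms of the degrees, by an induction using deletion, contraction and the Cauchy--Schwarz inequality. For $5$-regular graphs that theorem gives growth $(5/2)^p$, while $F$ grows like $(\sqrt6)^p$. They also have stronger bounds for graphs without parallel edges.

From \cite{AACST} we keep the plan of counting the cycles through one edge by a product of numbers of choices. We count only those choices that can be completed to a cycle. Sampling in this way is Knuth's method for estimating the number of self-avoiding paths in a grid \cite{K}; see also \cite{B}. What we add is inequality (\ref{key}) below. It replaces the induction, the comparison with multipaths and the treatment of components.

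\section{Cycle codes of connected graphs}

We state the theorem of \cite{AACST} with an extra factor $1/2$, which costs nothing.

\begin{thm}\label{main}
A connected graph $G$ with $p\ge2$ vertices and $q$ edges has at most $qF/2$ cycles.
\end{thm}

\pf
Fix an edge $e=v_0v_1$ that lies on a cycle, and grow a random cycle from it. When the path built so far is $v_0v_1\dots v_i$, call an unused edge at $v_i$ an \emph{option} if some cycle contains both this edge and the path. Take one of the $d_i\ge1$ options uniformly at random and \emph{reject} the others. An option leads either to a new vertex or to $v_0$, where we stop; in particular no edge is rejected twice. A given cycle $C$ through $e$, of length $\ell$, determines $d_1,\dots,d_{\ell-1}$ and is produced with probability $1/(d_1\cdots d_{\ell-1})$.

No rejected edge belongs to $C$. An edge rejected at $v_i$ lies on a cycle whose other edges at $v_1,\dots,v_i$ all belong to $C$, and which therefore contains no other edge rejected so far. So if we delete the rejected edges in order, each lies on a cycle when it is deleted. The remaining graph is connected and contains $C$, so it has at least $p$ edges. Hence
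\begin{equation}\label{key}
(d_1-1)+\dots+(d_{\ell-1}-1)\le q-p.
\end{equation}

Padding $d_1,\dots,d_{\ell-1}$ with ones gives $p-1$ positive integers with sum at most $q-1$. The product of such integers is largest when the sum is $q-1$ and they are as equal as possible, and then it is $F$. Thus every cycle through $e$ has probability at least $1/F$, and there are at most $F$ of them. Now sum over $e$, counting every cycle at least twice. \qed

\vspace{5mm}

The padding shows that short cycles are more likely than the proof requires, while long cycles are counted many times in the sum over $e$. Using both facts sharpens \cite[Theorem 4]{AACST}. The repeated counting of long cycles is also exploited in \cite[proof of Theorem 1]{DMNNP}.

\begin{thm}\label{half}
Let $G$ be a connected graph with $p\ge2$ vertices and $q$ edges. If $q\ge2p+5$, or if $p\ge6$ and $q\ge2p+2$, then $G$ has at most $2^{q-p}$ cycles.
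\end{thm}

\pf
Every positive integer $d$ satisfies $d\le\frac43(\frac32)^{d-1}$. By (\ref{key}), a cycle of length $\ell$ through $e$ therefore has probability at least $(\frac34)^{\ell-1}(\frac23)^{q-p}$. Put $w(\ell)=\ell(\frac34)^{\ell-1}$. Summing over the cycles through $e$, and then over $e$, we get
$$\sum_C w(|C|)\le q\left(\tfrac32\right)^{q-p}.$$
The function $w$ is nonincreasing on the integers $\ell\ge3$, and $w(2)=\frac89w(3)>w(6)$. So $w(|C|)\ge w(p)/a$ for every cycle $C$, where $a=1$ for $p\ge6$ and $a=9/8$ otherwise. With $s=q-2p$, the number of cycles is thus at most
$$a\left(2+\frac sp\right)\left(\frac34\right)^{s+1}2^{q-p}.$$
For $s\ge0$ the coefficient of $2^{q-p}$ is nonincreasing in both $p$ and $s$. It equals $63/64$ at $(p,s)=(6,2)$ and $59049/65536$ at $(p,s)=(2,5)$. \qed

\vspace{5mm}

Since $3\log_2(3p)>5$, this covers the whole range $q>2p+3\log_2(3p)$.

Connectedness is needed in both theorems. Triple every edge of a cycle of length $20j$ and add $9j$ isolated vertices. Then $p=29j$, $q=60j$ and $F\le 2^{q-p}=2^{31j}$. But there are more than $3^{20j}$ cycles, and $3^{20}>2^{31}$, so both conclusions fail for large $j$.

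\section{Application to $\mu_g(R)$}

Let $L$ be the function on $[1,\infty)$ that agrees with $\log_2$ at the integers and is linear between consecutive integers. With this notation, \cite[Theorem 5]{AACST} becomes a single formula.

\begin{thm}\label{mu}
For $0<R<1$ we have
$$\mu_g(R)=(1-R)\,L\!\left(\frac1{1-R}\right).$$
\end{thm}

\pf
Let $q\ge p\ge2$. As in \cite{AACST}, take a path on $p$ vertices, give $r$ of its edges multiplicity $m+1$ and the others multiplicity $m$, and add an edge joining its ends. This connected graph has $q$ edges and at least $F$ cycles. Together with Theorem~\ref{main} this gives
$$F\le M_g(q,q-p+1)\le qF,\qquad\text{where}\quad \log_2F=(p-1)\,L\!\left(\frac{q-1}{p-1}\right).$$
Put $q=n$ and $p-1=n-\lceil Rn\rceil$. Take logarithms, divide by $n$, and let $n$ tend to infinity. \qed

\vspace{5mm}

In particular $\mu_g(R)=R$ for $0<R\le1/2$. For each integer $t\ge2$, the function $\mu_g$ equals $-(1-R)\log_2(1-R)$ at $R=1-1/t$ and is linear on the closed interval from $1-1/t$ to $1-1/(t+1)$.

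\section{Conclusion and open problems}

Inequality (\ref{key}) yields the cycle bound of \cite{AACST} and both of its applications. It does not settle the question of Entringer and Slater for sparse graphs, such as cubic graphs.

As observed in \cite{AACST}, doubling every edge of a cycle of length $p$ gives a graph with $q=2p$ and $2^{q-p}+p$ cycles. So for $p\ge6$ the threshold $2p+2$ in Theorem~\ref{half} can be lowered by at most one. For $p=3$ and $q=7$, the triangle with edge multiplicities $2,2,3$ has $17>2^{q-p}$ cycles.

\begin{op}
Is it true, for all large $p$, that a connected graph with $p$ vertices and $2p+1$ edges has at most $2^{p+1}$ cycles?
\end{op}

\end{document}
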